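\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\K}{\mathbb K}
\renewcommand{\O}{\mathbb O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\ba}{\mathbf a}
\newcommand{\Y}{\mathbf Y}
\newcommand{\G}{\mathbf G}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{\textbf{Optimistic MLE Is Minimax Optimal---Tight Limits for Learning Observable POMDPs and PSRs}}
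\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Netrapalli, Szepesv\'ari and Jin proved that Optimistic Maximum Likelihood Estimation (OMLE) learns observable POMDPs and well-conditioned Predictive State Representations (PSRs) from polynomially many episodes, however large the observation space is. This paper determines the polynomial. Consider a class of $N$ POMDPs with $S$ states, $A$ actions and horizon $H$, each $\alpha$-observable through $U$ known action sequences. We prove that finding an $\eps$-optimal policy takes
\[
\Omega\big(SAUH^2\log N/(\alpha^2\eps^2)\big)
\]
episodes in the worst case, and that OMLE attains this bound up to one logarithmic factor. The rate is thus tight in all seven parameters at once. We obtain equally tight rates for multi-step observable POMDPs and for well-conditioned PSRs.

The upper bound improves the dependence on $S$ from cubic to linear. Earlier analyses invert the emission matrix. We show that inversion can lose a factor $\sqrt S$ in conditioning, and we give an analysis that avoids it. We also construct Gaussian-emission POMDPs that satisfy the separation condition of Liu et al.\ but need superpolynomially many episodes, so their guarantee for that model requires a correction.
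\end{abstract}

\section{Introduction}

An agent that sees only noisy signals of a hidden state may need exponentially many episodes to learn a good policy \cite{KAL}. \emph{Observability} removes this obstacle by requiring different distributions over states to produce noticeably different observations. Liu, Netrapalli, Szepesv\'ari and Jin \cite{LNSJ} showed that it does so even with function approximation. Their algorithm, OMLE, pays for the size of the model class and not for the number of observations. Their proof represents an observable POMDP as a well-conditioned PSR and then analyzes OMLE on PSRs. We ask how far the resulting guarantees can be improved. Three challenges arise.

\paragraph{Challenge 1: Making all sources of hardness multiply.} The upper bounds multiply together the costs of finding a state, choosing an action, selecting a test, detecting a weak signal, identifying a model and accumulating errors over time. Existing lower bounds leave polynomial gaps. Closing them requires one family of instances in which a learner pays all these costs together.

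\paragraph{Challenge 2: The price of inverting the emission.} Observability concerns only vectors in the range of the emission matrix. A PSR needs a linear inverse that is bounded on \emph{all} vectors. The inverse built in \cite{LNSJ} loses a factor $S$, which is squared in the sample complexity. It is unclear whether any of this loss is intrinsic to learning.

\paragraph{Challenge 3: Observability under Gaussian noise.} The main continuous example in \cite{LNSJ} emits mixtures of $n$ Gaussians in $\R^d$. Its separation requirement does not grow with $n$, although many overlapping components can cancel one another.

\subsection{Overview of our results}

\begin{itemize}
\item We prove lower bounds, valid for all algorithms, for three classes studied in \cite{LNSJ} (Theorem \ref{thm:lower}). We show that OMLE, with its original exploration policies, matches each of them up to a logarithmic factor (Corollary \ref{cor:tight}). Table \ref{tab} lists the rates. For one-step observability our bounds match in every parameter except $H$.
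\item Our upper bound needs only a condition on the span of each model's own predictions, and depends only on the rank of the \emph{true} model (Theorem \ref{thm:upper}).
\item The best conditioning that the reduction to PSRs can guarantee is $\Theta(\alpha/\sqrt S)$ (Theorem \ref{thm:inverse}). Combining that reduction with an optimal PSR bound therefore gives $S^2$ at best, whereas the true rate is linear in $S$.
\item Under the Gaussian separation condition of \cite{LNSJ}, learning can require $n^{\Omega(\log n/(\log\log n)^3)}$ episodes with just two states (Proposition \ref{prop:gauss}). This contradicts Proposition 5.6 of \cite{LNSJ}, and we give a repair.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Problem class} & \textbf{Upper \cite{LNSJ,CBM}} & \textbf{Upper (here)} & \textbf{Lower (here)}\\ \hline
$U$ known action sequences & $S^3AU^2H^2/\alpha^2$ & $SAUH^2/\alpha^2$ & $SAUH^2/\alpha^2$\\ \hline
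$m$-step observable, $m\ge2$ & $S^3A^{2m-1}H^2/\alpha^2$ & $SA^{2m-1}H^2/\alpha^2$ & $SA^{2m-1}H^2/\alpha^2$\\ \hline
well-conditioned PSRs & $rAU^2H^2/\gamma^2$ & $rAU^2H^2/\gamma^2$ & $rAU^2H^2/\gamma^2$\\ \hline
one-step observable & $S^3AH^2/\alpha^2$ & $SAH^2/\alpha^2$ & $SAH/\alpha^2$\\ \hline
\end{tabular}
\caption{Numbers of episodes in units of $\log N/\eps^2$, up to logarithmic factors, for total reward in $[0,1]$. The first column of bounds combines the conditioning $\gamma=\Omega(\alpha/S)$ from \cite[Appendix D]{LNSJ} with the PSR bound of \cite{CBM}.}
\label{tab}
\end{table}

\subsection{Technical contribution}

\begin{itemize}
\item \textbf{A lock that charges slowly.} In our hard instances, each correct action adds only $O(\eps/H)$ probability to a hidden good state, and one wrong action removes all of it. An informed policy accumulates $\Omega(\eps)$. An uninformed policy typically produces a signal of size at most $O(\alpha\eps/H)$, and only when it guesses a location, an action and a test together. The signal points in one of about $\sqrt N$ orthogonal directions, which costs a further factor $\log N$.
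\item \textbf{Regression in place of inversion.} We compare two models by regressing the predictions of the candidate on those of the truth, over the histories visited so far. The resulting linear map takes values in the candidate's own span, where observability applies directly. Its error is bounded by the prediction error on past data, so we never need to bound its norm.
\end{itemize}

\subsection{Related works}

\paragraph{Upper bounds.} OMLE was introduced in \cite{LCSJ} and extended to PSRs in \cite{LNSJ,CBM,ZUSL}. The sharpest rate we know is due to Chen, Bai and Mei \cite{CBM}. They assume bounded operators on the whole space of core-test vectors, which for observable POMDPs they obtain from a bounded left inverse. We recover their rate without that assumption, and we follow them in measuring errors by Hellinger distance. Expressing predictions through those of basis histories is also central to learning from conditional queries \cite{KKMZ,LM}. Here it appears only in the analysis.

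\paragraph{Lower bounds.} The closest work is by Chen, Wang, Xiong, Mei and Bai \cite{CWXMB}. For tabular revealing POMDPs with $O$ observations, they prove $\Omega(S\sqrt OAH/(\alpha^2\eps^2))$ in the one-step case, and a multi-step bound that is also linear in $\sqrt O$ and $H$. Their families have log-cardinality at least of order $O$, so in our setting they give at most a factor $H\sqrt{\log N}$. We borrow their combination of navigation, a lock, an unknown revealing sequence and the second-moment method \cite{IS}. Slow charging and orthogonal signals are what make our bounds tight. Our instances have many observations, so they do not imply the tabular bounds of \cite{CWXMB}. Jointly near-optimal rates were recently obtained for fully observed low-rank MDPs \cite{LR}.

\paragraph{Gaussian mixtures.} Regev and Vijayaraghavan \cite{RV} showed that mixtures with separation $o(\sqrt{\log n})$ can be superpolynomially close. Proposition \ref{prop:gauss} rests on their moment-matching idea and on a standard $\chi^2$ expansion \cite{WY}. Our contribution there is the consequence for POMDPs.

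\section{Preliminaries}

\paragraph{Notation.} For a matrix, $\|\cdot\|_1$ is the $\ell_1\to\ell_1$ norm. For nonnegative vectors, $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Numbered results of \cite{LNSJ} refer to its arXiv version.

\subsection{Sequential decision making}

An episode is a sequence $(o_1,a_1,\dots,o_H,a_H)$ with $H\ge2$ and $A$ possible actions. Except in Section \ref{sec:gauss}, the observation set is finite, and its size enters no bound. A \emph{history} $\tau_h$ consists of the first $h$ pairs, and a \emph{future} $\omega$ consists of the remaining ones. We write $\Pb_\theta(\tau_h)$ for the probability of the observations given the actions in model $\theta$, and $\pi(\tau_h)$ for the probability of the actions given the observations under policy $\pi$. Their product is the law $\P_\theta^\pi$. Rewards are known functions of the observations, with total in $[0,1]$. The value of $\pi$ is $V^\pi$, and the optimal value is $V^\star$.

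The learner knows a class $\Theta$ that contains the true model $\theta^\star$. It \emph{learns $\Theta$ in $T$ episodes} if, for every $\theta^\star\in\Theta$, it outputs after $T$ episodes a policy of value at least $V^\star-\eps$ with probability at least $2/3$.

We use one property of the bracketing number $\mathcal N_\Theta(\rho)\le|\Theta|$ of \cite{LNSJ}. There are $\mathcal N_\Theta(\rho)$ functions such that each $\theta$ has one of them, $g$, with $g\ge\Pb_\theta$ and $\sum_{\tau_H}\pi(\tau_H)(g-\Pb_\theta)(\tau_H)\le\rho$ for all $\pi$.

\subsection{Model classes}

The following conditions are Conditions 5.9, 5.1 and 4.3 of \cite{LNSJ}. We take $\alpha,\gamma\le1$. In a POMDP with $S$ states, let $\K_{h,\ba}$ be the matrix whose column $s$ is the law of $o_{h:h+|\ba|}$ when the action sequence $\ba$ is played from state $s$ at step $h$.

\begin{condition}[$U$ known action sequences]\label{c:core}
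For each $h$ there is a known set of at most $U$ action sequences over which $\max_\ba\|\K_{h,\ba}x\|_1\ge\alpha\|x\|_1$, for every model and every $x\in\R^S$ with zero sum.
\end{condition}

\begin{condition}[$m$-step observability]\label{c:obs}
For every model, every $h\le H-m+1$ and every zero-sum $x$, we have $\sum_{|\ba|=m-1}\|\K_{h,\ba}x\|_1\ge\alpha\|x\|_1$.
\end{condition}

A PSR has known sets $\cQ_h$ of \emph{core tests}, which are initial segments of futures. The vectors $\psi(\tau_h)=(\Pb(\tau_h,q))_{q\in\cQ_h}$ satisfy $\psi(\tau_h)=\mathbf M_h(o_h,a_h)\psi(\tau_{h-1})$ and $\Pb(\tau_H)=\phi_H(o_H,a_H)^\top\psi(\tau_{H-1})$. Put $\mathbf m_1(\omega)^\top=\phi_H^\top\mathbf M_{H-1}\cdots\mathbf M_{h+1}$, evaluated along a future $\omega$. Put $\mathbf m_2(o,a,q)^\top=e_q^\top\mathbf M_{h+1}(o,a)$ for $q\in\cQ_{h+1}$.

\begin{condition}[well-conditioned PSR]\label{c:psr}
Each $\cQ_h$ uses at most $U$ action sequences, and $\sum_\omega\pi(\omega)|\mathbf m_i(\omega)^\top x|\le\|x\|_1/\gamma$ for $i=1,2$, all $1\le h<H$, all $x$ and all policies $\pi$ for the steps after $h$.
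\end{condition}

The \emph{rank} of a model is the largest rank of the matrices $(\Pb(\tau_h,\omega))_{\tau_h,\omega}$. A POMDP has rank at most $S$.

\section{Lower Bounds for Observable POMDPs and PSRs}

\subsection{Hard instances}\label{sec:hard}

Fix integers $q,\ell\ge0$ and $n,L,b\ge1$, and reals $0<\sigma\le1/6$ and $0<p\le1/10$. Assume that $A\ge4$ and $H\ge h_1:=q+n+L+\ell+2$. We call $A'=\lfloor A/2\rfloor$ of the actions \emph{keys} and the others \emph{probes}. Each action carries a bit, and both bits occur among the probes.

A state consists of a \emph{location} and a \emph{flag}, which is on or off. The locations are $2^q$ rooms, corridor cells $0,\dots,\ell$, and an absorbing sink whose flag is always off. Episodes start in room $0$ with the flag off. A model is indexed by a nonzero $i\in\mathbb F_2^b$ and a secret $w=(s^\star,k,c)$. Here $s^\star$ is a room, $k=(k_0,\dots,k_{L-1})$ is a list of keys, and $c\in\{0,1\}^\ell$ is a code.

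\paragraph{Transitions.}
\begin{itemize}
\item In the first $q$ steps, action $a$ moves room $s$ to room $2s+\mathrm{bit}(a)\bmod 2^q$ and preserves the flag.
\item The next $n+L$ steps are \emph{active}. In a room, a probe leads to cell $0$ and preserves the flag. A key leaves the room unchanged, and it is \emph{correct} at step $h$ if it equals $k_{h\bmod L}$. If the key is incorrect or the room is not $s^\star$, the flag is turned off. Otherwise the flag is preserved, except that during the first $n$ active steps an off flag turns on with probability $p$.
\item After the active steps, states in rooms do not change.
\item At any step $h$, cell $j<\ell$ leads to cell $j+1$. The flag is turned off unless the action is a probe with bit $c_{h\bmod\ell}$. Cell $\ell$ leads to the sink.
\end{itemize}

\paragraph{Observations and reward.} The location is always displayed. The flag is displayed in rooms at inactive steps, in the sink, and everywhere from step $h_1$ on. Cell $\ell$ also emits a \emph{signal} $z\in\mathbb F_2^b$. The signal is uniform if the flag is off. If the flag is on, its law is
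\[
2^{-b}(1+\sigma\chi_i(z)),\qquad \chi_i(z)=(-1)^{\langle i,z\rangle}.
\]
The only reward is a reward of $1$ for being in a room with the flag on at step $H$.

In the \emph{one-step variant}, $\ell=0$ and rooms also emit a signal at every active step. An episode contains at most $\kappa$ signals, where $\kappa=H$ in this variant and $\kappa=1$ otherwise.

\subsection{Theoretical results}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. Let $A\ge4$, $\alpha,\gamma\le1/20$ and $\eps\le1/4$. Define $T^\star$ to be $\log N/\eps^2$ times
\begin{itemize}
\item[(a)] $SAUH^2/\alpha^2$, for Condition \ref{c:core}, where $S\ge C\log(2U)$;
\item[(b)] $SA^{2m-1}H^2/\alpha^2$, for Condition \ref{c:obs} with $m\ge2$, where $S\ge C$;
\item[(c)] $rAU^2H^2/\gamma^2$, for Condition \ref{c:psr}, where $r\ge C$;
\item[(d)] $SAH/\alpha^2$, for Condition \ref{c:obs} with $m=1$, where $S\ge C$.
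\end{itemize}
Suppose that $H\ge C\log T^\star$ and $\log N\ge C\log A\log T^\star$. Then there is a class of at most $N$ models, with at most $S$ states (in case (c), rank at most $r$), that satisfies the stated condition and cannot be learned in $c_0T^\star$ episodes.
\end{theorem}

The requirements on $H$ and $\log N$ are only logarithmic. They leave room for a lock that cannot be opened by guessing. The theorem follows from the next lemma, and both are proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:lock}
Let $I=2^b-1\ge15$. Suppose that $TH2^{-L}\le1/10$ and
\[
T\le T_0:=\frac{2^{q+\ell}A'\log I}{6000\,\kappa\sigma^2p^2}.
\]
For every algorithm there is a model in Section \ref{sec:hard} in which, with probability at least $1/2$, it collects no reward in $T$ episodes.
\end{lemma}

\section{Matching Guarantees for OMLE}

\subsection{Observability on the predictive span}

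Let $f_\theta(\tau_h)$ be the function $\omega\mapsto\Pb_\theta(\tau_h,\omega)/\Pb_\theta(\tau_h)$, taken to be zero if the denominator vanishes. The \emph{predictive span} $\cF_{\theta,h}$ is the linear span of these functions. The rank of $\theta$ is $\max_h\dim\cF_{\theta,h}$.

For $1\le h<H$, let $\cU_h$ be a known nonempty list of at most $U$ \emph{test policies} for the steps after $h$. For a function $v$ on futures and a policy $\nu$ for those steps, define
\[
\|v\|_\nu=\sum_\omega\nu(\omega)|v(\omega)|,\qquad
\|v\|_\Pi=\max_{\text{all }\nu}\|v\|_\nu,\qquad
\|v\|_{\cU_h}=\Big(\sum_{\nu\in\cU_h}\|v\|_\nu^2\Big)^{1/2}.
\]

\begin{condition}[span observability]\label{c:span}
There is $\Lambda\ge1$ such that $\|v\|_\Pi\le\Lambda\|v\|_{\cU_h}$ for all $\theta\in\Theta$, $1\le h<H$ and $v\in\cF_{\theta,h}$.
\end{condition}

The condition involves no operators and says nothing about vectors outside $\cF_{\theta,h}$. For this reason it follows from observability with no loss in $S$. We regard an action sequence as the policy that plays it and then acts uniformly.

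\begin{proposition}\label{prop:examples}
Condition \ref{c:span} holds with $\Lambda=3/\alpha$ under Condition \ref{c:core}, with $U=A^{m-1}$ and $\Lambda=3\sqrt U/\alpha$ under Condition \ref{c:obs}, and with $\Lambda=\sqrt U/\gamma$ under Condition \ref{c:psr}.
\end{proposition}

\subsection{Theoretical guarantees}

We recall OMLE \cite{LNSJ}. Let $\pi\circ_h\nu$ be the policy that follows $\pi$ before step $h$, acts uniformly at step $h$, and then follows $\nu$. Starting from $\mathcal B^1=\Theta$, iteration $k=1,\dots,K$ does the following.
\begin{enumerate}
\item Choose a model $\theta^k\in\mathcal B^k$ and a policy $\pi^k$ that together have the largest value.
\item Run $\pi^k\circ_h\nu$ once for each $1\le h<H$ and $\nu\in\cU_h$.
\item Obtain $\mathcal B^{k+1}$ from $\mathcal B^k$ by discarding models whose log-likelihood on all data is more than $\beta$ below the maximum over $\Theta$.
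\end{enumerate}
The output $\pi^{\rm out}$ is the uniform mixture of $\pi^1,\dots,\pi^K$. At most $T=KHU$ episodes are used.

\begin{theorem}\label{thm:upper}
Suppose that Condition \ref{c:span} holds and that $\theta^\star$ has rank $r$. Let $\beta=\log(2e\,\mathcal N_\Theta(1/T)/\delta)$. With probability at least $1-\delta$,
\[
V^\star-V^{\pi^{\rm out}}\le17\Lambda\sqrt{\frac{rAUH^2\beta\log(1+rT)}{T}}.
\]
\end{theorem}

The other models in $\Theta$ may have any rank, the algorithm need not know $r$, and the number of latent states does not appear. Proposition \ref{prop:examples} and Theorem \ref{thm:upper} are proved in Appendix \ref{app:upper}. Together with $r\le S$, they give the following.

\begin{corollary}\label{cor:tight}
In cases (a)--(c) of Theorem \ref{thm:lower}, OMLE learns every class of at most $N$ models satisfying the stated condition in $O(T^\star\log T^\star)$ episodes. In case (d), $O(HT^\star\log T^\star)$ episodes suffice.
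\end{corollary}

The exponent $2m-1$ in case (b) reflects the sum in Condition \ref{c:obs}, which lets the signal be spread over $A^{m-1}$ sequences. If a maximum replaces that sum, the upper bound scales as $A^m$.

\section{Limits of the Existing Reductions}

The proofs for this section are in Appendix \ref{app:examples}.

\subsection{From observable POMDPs to PSRs}

Theorem 5.2 of \cite{LNSJ} represents a one-step $\alpha$-observable POMDP as a PSR with core tests of length one and $\gamma=\Omega(\alpha/S)$. The optimal form of this statement is as follows.

\begin{theorem}\label{thm:inverse}
Every one-step $\alpha$-observable POMDP has such a representation with $\gamma=\alpha/(3\sqrt S)$. Conversely, for every even $S$ and $\alpha\le1/(2\sqrt S)$, there is a one-step $\alpha$-observable POMDP for which every representation with core tests of length one has $\gamma\le2\alpha/\sqrt S$.
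\end{theorem}

The first half is an instance of the Kadec--Snobar extension bound \cite{KS}; see also \cite[Lemma 6.3]{GMR}. The second half, together with Theorem \ref{thm:lower}(c), shows that Corollary \ref{cor:tight} cannot be obtained by composing this reduction with a general PSR bound.

\subsection{POMDPs with Gaussian emission}\label{sec:gauss}

In a GM-POMDP \cite[Definition 5.4]{LNSJ}, state $s$ emits $\sum_{j=1}^n\mathbb W_h(j\mid s)\,\mathrm{Gauss}(x_{h,j},I_d)$, where we take unit variance. The model is \emph{$\eta$-separable} if the means at each step are at least $4\sqrt{\log(d+1)}$ apart and $\|\mathbb W_hx\|_1\ge\eta\|x\|_1$ for all zero-sum $x$. Proposition 5.6 of \cite{LNSJ} asserts that such models have polynomial sample complexity.

\begin{proposition}\label{prop:gauss}
For all large $d$ there is a class of $1$-separable GM-POMDPs with $S=A=2$, $H\le d^2$ and $\log n=\Theta(d\log d)$, all sharing the same emissions, for which learning with $\eps=1/4$ requires
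\[
\exp\big(\Omega(d^2/\log d)\big)=n^{\Omega(\log n/(\log\log n)^3)}
\]
episodes.
\end{proposition}

The gap is in Lemma D.2 of \cite{LNSJ}, whose proof adds errors of size $1/(4d)$ over up to $n$ components. Requiring separation $4\sqrt{\log(n+1)}$ repairs that lemma. The nearest mean then identifies the component except with probability $(n-1)/(n+1)^2\le1/8$, so the model is $(3\eta/4)$-observable.

\section{Conclusion}

Up to one logarithmic factor, OMLE is minimax optimal for POMDPs with known revealing action sequences, multi-step observable POMDPs and well-conditioned PSRs. The rates for POMDPs depend on observability itself, and the larger norm of a left inverse plays no role. Our bounds leave a factor $H$ open in the one-step case. They are also worst-case over classes of a given size, and do not determine the rate for the class of all tabular models.

\appendix

\section{Proofs for the Lower Bounds}\label{app:lower}

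\subsection{Proof of Lemma \ref{lem:lock}}

We include the algorithm's random seed in the transcript. Let $\P_{w,i}$ be the law of the transcript in model $(w,i)$. Let $\P_0$ be its law when the flag never turns on, which depends on neither $w$ nor $i$. We bound the strength of each signal, average over $w$, and then average over $i$.

\paragraph{Step 1. Strength of a signal.} Under $\P_{w,i}$, a signal has conditional law $2^{-b}(1+\sigma g\chi_i(z))$ given the past, where $g$ is the posterior probability that the flag is on. Let $J$ be the length of the run of correct keys ending at the most recent key played at an active step of this episode, with $J=0$ if there is no such key. Then $g=0$ unless the chosen room is $s^\star$, $J\ge1$, and all $\ell$ code bits were entered correctly.

Consider the posterior odds $y$ that the flag is on. They are zero at the start of the run. A signal multiplies them by at most $7/6$, and a correct key replaces them by at most $(y+p)/(1-p)$. One step therefore takes $y$ to at most $1.3y+1.12p$. After $J$ correct keys, $y\le3.74p(1.3)^J$. Allowing for one more signal before a probe, we get $g\le5p(1.3)^J$.

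Set $\bar g=5p(1.3)^J$ if the room and code are correct and $1\le J<L$, and set $\bar g=0$ otherwise. This number depends only on $w$ and the preceding actions, and $g\le\bar g$ whenever $J<L$.

\paragraph{Step 2. Averaging over the secret.} Fix a transcript and draw $w$ uniformly. For a given signal, the room is correct with probability $2^{-q}$, the code is correct with probability at most $2^{-\ell}$, and $J=j$ with probability at most $(A')^{-j}$ for $j<L$. These events are independent. Since $A'\ge2$,
\[
\E_w\bar g^2\le\frac{25p^2}{2^{q+\ell}}\sum_{j\ge1}\Big(\frac{1.69}{A'}\Big)^j\le\frac{300p^2}{2^{q+\ell}A'}.
\]
Put $B=\frac12\log I$. Let $E_w$ be the event that no episode contains $L$ consecutive correct keys and that the sum of $\sigma^2\bar g^2$ over all signals is at most $B$. A union bound and Markov's inequality give
\[
\E_w\P_0(E_w^c)\le TH2^{-L}+\frac{300\,T\kappa\sigma^2p^2}{2^{q+\ell}A'B}\le\frac15.
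\]
Fix $w$ with $\P_0(E_w)\ge4/5$.

\paragraph{Step 3. Averaging over the direction.} Stop when $L$ consecutive correct keys have first been played, or just before the first signal that would bring $\sum\sigma^2\bar g^2$ above $B$. For each signal, let $\tilde g_i$ equal the posterior $g$ of model $(w,i)$ if we have not yet stopped, and zero otherwise. Define $\tilde\P_i$ like $\P_0$, except that signals have conditional law $2^{-b}(1+\sigma\tilde g_i\chi_i(z))$.

Before the stopping time every displayed flag is off, because an on flag survives the last $L$ active steps only if all their keys are correct. Locations are determined by the actions. Hence $\tilde\P_i$ and $\P_{w,i}$ agree on $E_w$, and on this event no reward is collected.

The density of $\tilde\P_i$ with respect to $\P_0$ is $Z_i=\prod(1+\sigma\tilde g_i\chi_i(z))$, with one factor per signal. Under $\P_0$, the product of corresponding factors of $Z_i$ and $Z_j$ has conditional mean $1$ if $i\ne j$, and $1+\sigma^2\tilde g_i^2$ if $i=j$. Thus $\E_0Z_iZ_j=1$ for $i\ne j$. Also, $Z_i^2/\prod(1+\sigma^2\tilde g_i^2)$ has mean one and its denominator is at most $e^B$, so $\E_0Z_i^2\le e^B$. By Cauchy--Schwarz,
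\[
\TV\Big(\frac1I\sum_i\tilde\P_i,\ \P_0\Big)\le\frac12\sqrt{e^B/I}=\frac12I^{-1/4}<0.3.
\]
Therefore some $i$ has $\P_{w,i}(E_w)\ge1/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the following form of a calculation in \cite[Appendix D.1]{LNSJ}. Write $\mathbb T_{h,a}$ and $\O_h$ for the transition and emission matrices of a POMDP.

\begin{lemma}\label{lem:rep}
Suppose that, for each $h$, the tests in $\cQ_{h-1}$ have a common length, and that the matrix $\K_h=(\Pb(q\mid s_h=s))_{q\in\cQ_{h-1},s}$ has a left inverse $\Y_h$ with $\|\Y_h\|_1\le1/\gamma$. Then the POMDP is a $\gamma$-well-conditioned PSR with these core tests.
\end{lemma}

\begin{proof}
Take $\mathbf M_h(o,a)=\K_{h+1}\mathbb T_{h,a}\operatorname{diag}(\O_h(o\mid\cdot))\Y_h$ and $\phi_H(o,a)^\top=\O_H(o\mid\cdot)\Y_H$. Since $\Y_h\K_h$ is the identity, the PSR equations hold. For the same reason, $\mathbf m_i(\omega)^\top x=\sum_s\Pb(\omega\mid s_{h+1}=s)(\Y_{h+1}x)_s$ for $i=1,2$. In both cases the $\omega$'s are disjoint events, so $\sum_\omega\pi(\omega)\Pb(\omega\mid s)\le1$. The sum in Condition \ref{c:psr} is therefore at most $\|\Y_{h+1}x\|_1$.
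\end{proof}

\paragraph{Parameters.} In case (c), put $S=r$. In all cases take
\[
L=\lceil3\log_2T^\star\rceil,\quad q=\lfloor\log_2(S/4)\rfloor,\quad n=\lfloor H/2\rfloor,\quad p=4\eps/n,\quad b=\lfloor\tfrac12\log_2N\rfloor.
\]
Take $\ell=\lfloor\log_2U\rfloor$ in case (a) and $\ell=0$ otherwise. In the four cases, take
\[
\sigma=3\alpha,\qquad 6\alpha/A^{m-1},\qquad 3\gamma/U,\qquad 3\alpha,
\]
respectively, and use the one-step variant in case (d).

For large $C$ we have $\sigma\le1/6$, $p\le1/10$, $q,\ell\le L$ and $h_1+L\le H$. There are $2^{q+1}+2\ell+3\le S$ states. There are at most $2^{q+\ell}A^L\le\sqrt N$ secrets and $I\le\sqrt N$ directions, hence at most $N$ models. Moreover, $I\ge15$ and $\log I\ge\frac14\log N$.

\paragraph{Verify Conditions \ref{c:core} and \ref{c:obs}.} Let $x_1,x_0$ be the coordinates of $x\in\R^S$ at one location, with the flag on and off. If the flag is preserved until a signal is emitted, the signed law of that signal has $\ell_1$ norm
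\begin{equation}\label{eq:signal}
2^{-b}\sum_z|x_0+x_1+\sigma x_1\chi_i(z)|=\max\{|x_0+x_1|,\sigma|x_1|\}\ge\frac\sigma3(|x_0|+|x_1|).
\end{equation}
If the flag is preserved until it is displayed, the norm is $|x_0|+|x_1|$. The first observation shows the location, so the contributions of different locations add.

In case (a), use one action sequence for each code $c'\in\{0,1\}^\ell$. At each step $j=h,\dots,H-1$ it plays a fixed probe with bit $c'_{j\bmod\ell}$, or any fixed probe if $\ell=0$. The sequence with $c'=c$ preserves every undisplayed flag until a signal or a display. So \eqref{eq:signal} gives Condition \ref{c:core} with $\sigma/3=\alpha$.

In case (b), \eqref{eq:signal} applies within two observations to every sequence that begins with a probe. There are at least $A^{m-1}/2$ such sequences, which gives Condition \ref{c:obs}. In case (d), every state emits a signal or displays its flag immediately.

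\paragraph{Verify Condition \ref{c:psr}.} For $h\ge h_1$, let $\cQ_{h-1}$ consist of the tests of length one with a fixed action. The state is displayed, so there is a left inverse of norm one.

For $h<h_1$, fix $U$ distinct sequences of probes of length $2+\lceil\log_2U\rceil$, and take all tests that use one of them. Define the column of $\Y_h$ for a test as follows. If its first observation displays the state $s$, use $e_s/U$. If that observation shows only a location $u$ and the test contains the signal $z$, use
\[
\frac1U\Big[\frac{\chi_i(z)}\sigma e_{(u,\rm on)}+\Big(1-\frac{\chi_i(z)}\sigma\Big)e_{(u,\rm off)}\Big].
\]
Use zero for impossible tests. The mean of $\chi_i(z)/\sigma$ is $1$ when the flag is on and $0$ when it is off, so $\Y_h$ is a left inverse. Its norm is at most $3/(\sigma U)=1/\gamma$, and Lemma \ref{lem:rep} applies.

\paragraph{Sample complexity.} Going to $s^\star$ and playing the correct keys has value $1-(1-p)^n\ge1-e^{-4\eps}\ge2\eps$. An $\eps$-optimal policy thus earns reward with probability at least $\eps$.

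In each case, $2c_0T^\star\le T_0\le T^\star$ for an absolute $c_0>0$. For large $C$ we also have $T_0\ge8/\eps$ and $T_0H2^{-L}\le1/10$. Suppose that an algorithm learns the class in at most $T_0/2$ episodes. Run its output for another $\lceil3/\eps\rceil\le T_0/2$ episodes. In every model, this collects a reward with probability at least $\frac23(1-e^{-3})>\frac12$, contradicting Lemma \ref{lem:lock}. \qed

\section{Proofs for OMLE}\label{app:upper}

\subsection{Proof of Proposition \ref{prop:examples}}

In a POMDP, each $v\in\cF_{\theta,h}$ equals $\sum_sx_s\Pb_\theta(\cdot\mid s_{h+1}=s)$ for some $x\in\R^S$. Thus $\|v\|_\Pi\le\|x\|_1$. With $t=\sum_sx_s$, marginalization gives $|t|\le\|\K_{h+1,\ba}x\|_1\le\|v\|_\ba$. The vector $x'=x-te_1$ has zero sum, and
\[
\|\K_{h+1,\ba}x'\|_1\le2\|v\|_\ba,\qquad \|x\|_1\le\|x'\|_1+\|v\|_\ba.
\]
Condition \ref{c:core} therefore gives $\|v\|_\Pi\le(3/\alpha)\max_\ba\|v\|_\ba$, and Condition \ref{c:obs} gives $\|v\|_\Pi\le(3/\alpha)\sum_\ba\|v\|_\ba$. When fewer than $m$ observations remain, use all sequences $a_{h+1:H-1}$, for which $\|v\|_\Pi\le\sum_\ba\|v\|_\ba$ holds directly.

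In a PSR, write $v=\sum_\tau c_\tau\Pb_\theta(\tau,\cdot)$ and $x=\sum_\tau c_\tau\psi(\tau)$. Then $v(\omega)=\mathbf m_1(\omega)^\top x$, so $\|v\|_\Pi\le\|x\|_1/\gamma$. The entries of $x$ are marginals of $v$, so $\|x\|_1\le\sum_\ba\|v\|_\ba$, summed over the action sequences of $\cQ_h$.

Finally, a maximum over tests is at most $\|v\|_{\cU_h}$, and a sum is at most $\sqrt U\|v\|_{\cU_h}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Proof outline.} Step 1 bounds the distance between two models using arbitrary linear maps between their predictive spans. Step 2 relates prediction errors to the exploration data. Step 3 chooses the maps by regression. Steps 4 and 5 are the usual likelihood and elliptical potential arguments.

\paragraph{Notations.} A star denotes the true model. For a function $v$ on futures, write $v_{o,a}=v(o,a,\cdot)$. If $v\in\cF_{\theta,h}$, then $v_{o,a}\in\cF_{\theta,h+1}$. At level $H$, functions are scalars and both norms mean absolute value, so Condition \ref{c:span} holds there too. For $0\le h<H$ define the seminorm
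\[
\err_h(v)=\|v\|_{\cU_h}+\sum_o\max_a\|v_{o,a}\|_{\cU_{h+1}},
\]
omitting the first term when $h=0$. Put
\[
\cD_h(\pi,\theta)=\sum_{\nu\in\cU_h}D^2(\P_\theta^{\pi\circ_h\nu},\P_\star^{\pi\circ_h\nu}),\qquad \cD(\pi,\theta)=\sum_{h=1}^{H-1}\cD_h(\pi,\theta).
\]

\paragraph{Step 1. A decomposition inside the candidate's span.} Let $\G_h:\cF_{\star,h}\to\cF_{\theta,h}$ be any linear maps such that $\G_0\Pb_\star=\Pb_\theta$ and $\G_H$ is the identity $\mathrm{Id}$. We claim that, for every $\pi$,
\begin{equation}\label{eq:tel}
2\TV(\P_\theta^\pi,\P_\star^\pi)\le\Lambda\sum_{h=0}^{H-1}\E_\star^\pi\,\err_h\big((\G_h-\mathrm{Id})f_\star(\tau_h)\big).
\end{equation}
Let $u(\tau_h)=\Pb_\star(\tau_h,\cdot)$ and $W_h(\tau_h,\omega)=(\G_hu(\tau_h))(\omega)$. Then $W_0=\Pb_\theta$ and $W_H=\Pb_\star$. For fixed $\tau_h$, the function $(W_{h-1}-W_h)(\tau_h,\cdot)$ equals
\begin{align*}
\Delta(\tau_h)&=(\G_{h-1}u(\tau_{h-1}))_{o_h,a_h}-\G_hu(\tau_h)\\
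&=\big((\G_{h-1}-\mathrm{Id})u(\tau_{h-1})\big)_{o_h,a_h}-(\G_h-\mathrm{Id})u(\tau_h).
\end{align*}
The first line shows that $\Delta(\tau_h)\in\cF_{\theta,h}$. Hence Condition \ref{c:span} gives
\[
\sum_{\tau_H}\pi(\t_H)|W_{h-1}-W_h|(\tau_H)\le\sum_{\tau_h}\pi(\tau_h)\|\Delta(\tau_h)\|_\Pi\le\Lambda\sum_{\tau_h}\pi(\tau_h)\|\Delta(\tau_h)\|_{\cU_h}.
\]
Apply the triangle inequality to the second line, and in its first term bound the average over $a_h$ by the maximum. Summing over $h=1,\dots,H$ and using $u(\tau)=\Pb_\star(\tau)f_\star(\tau)$ proves \eqref{eq:tel}.

\paragraph{Step 2. Prediction error $\le$ Hellinger distance.} Let $e(\tau)=f_\theta(\tau)-f_\star(\tau)$. We claim that
\begin{equation}\label{eq:hel}
\err_h(e(\tau_h))\le4\sqrt U,\qquad \sum_{h=0}^{H-1}\E_\star^\pi\,\err_h(e(\tau_h))^2\le48A\,\cD(\pi,\theta).
\end{equation}
Let $p_\theta(o)$ and $p_\star(o)$ be the probabilities of the next observation given $\tau_h$, with $p_\theta=0$ if $\Pb_\theta(\tau_h)=0$. The first bound follows from $\|e\|_\nu\le2$ and $\|e_{o,a}\|_\nu\le p_\theta(o)+p_\star(o)$.

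For the second, we use the following inequality for two joint laws, where an undefined conditional is zero:
\begin{equation}\label{eq:cond}
\E_{X\sim P}D^2(P_{Y|X},Q_{Y|X})\le2D^2(P,Q).
\end{equation}
It holds term by term in $X$. Indeed, nonnegative unit vectors $y,y'$ and numbers $s,s'\ge0$ satisfy
\[
\|\sqrt s\,y-\sqrt{s'}\,y'\|_2^2\ge s(1-\langle y,y'\rangle^2)\ge\tfrac s2\|y-y'\|_2^2,
\]
and the case $Q(X)=0$ is immediate.

The law of $\tau_h$ under $\pi$ is at most $A$ times its law under $\pi\circ_h\nu$. Using $\|P-Q\|_1^2\le4D^2(P,Q)$ and \eqref{eq:cond}, we obtain
\[
\E_\star^\pi\|e(\tau_h)\|_{\cU_h}^2\le8A\cD_h.
\]
Next, for $h\le H-2$ let
\[
\zeta_{o,a,\nu}^2=\sum_\omega\nu(\omega)\Big(\sqrt{f_\theta(\tau_h)(o,a,\omega)}-\sqrt{f_\star(\tau_h)(o,a,\omega)}\Big)^2.
\]
Cauchy--Schwarz gives $\|e_{o,a}\|_\nu\le\zeta_{o,a,\nu}\sqrt{2p_\theta(o)+2p_\star(o)}$. Applying it again, over $o$, gives
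\[
\Big(\sum_o\max_a\|e_{o,a}\|_{\cU_{h+1}}\Big)^2\le4\sum_{\nu\in\cU_{h+1}}\sum_{o,a}\zeta_{o,a,\nu}^2.
\]
Here $A^{-1}\sum_{o,a}\zeta_{o,a,\nu}^2$ is the $D^2$ distance between the conditional laws given $\tau_h$ under $\pi\circ_{h+1}\nu$. By \eqref{eq:cond}, the right side has expectation at most $8A\cD_{h+1}$. For $h=H-1$, the function $e(\tau_h)$ does not depend on $a_H$, so the second term of $\err_h$ is at most the first. The sum in \eqref{eq:hel} is therefore at most $16A(2\cD+\cD_{H-1})\le48A\cD$.

\paragraph{Step 3. Construct the maps by regression.} Fix $h$, and consider only histories with $\Pb_\star(\tau)>0$. Let $r_h=\dim\cF_{\star,h}$. Among the vectors $f_\star(\tau)$, choose a basis $f_\star(\tau^1),\dots,f_\star(\tau^{r_h})$ of maximal volume, that is, a barycentric spanner \cite{AK}. By Cramer's rule, the coordinate vector $\varphi(\tau)$ of every $f_\star(\tau)$ lies in $[-1,1]^{r_h}$.

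At iteration $k$, take $\theta=\theta^k$ and $\lambda=1/(rUH)$, and define
\[
\mu(\tau)=\lambda\sum_{j=1}^{r_h}\mathbf 1\{\tau=\tau^j\}+\sum_{t<k}\P_\star^{\pi^t}(\tau),\qquad C_{t,h}=\E_\star^{\pi^t}\varphi(\tau_h)\varphi(\tau_h)^\top,
\]
\[
\Sigma_{k,h}=\sum_\tau\mu(\tau)\varphi(\tau)\varphi(\tau)^\top=\lambda\,\mathrm{Id}+\sum_{t<k}C_{t,h}.
\]
For $v\in\cF_{\star,h}$ with coordinate vector $y$, let
\[
\G_hv=\sum_\tau\mu(\tau)\big(y^\top\Sigma_{k,h}^{-1}\varphi(\tau)\big)f_\theta(\tau)\ \in\cF_{\theta,h}.
\]
If $f_\theta$ is replaced by $f_\star$, the right side equals $v$. In particular $\G_0\Pb_\star=\Pb_\theta$, as there is only one history at level $0$. Moreover, $(\G_h-\mathrm{Id})v$ is the same combination of the errors $e(\tau)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\err_h\big((\G_h-\mathrm{Id})v\big)\le\big(y^\top\Sigma_{k,h}^{-1}y\big)^{1/2}\Big(\sum_\tau\mu(\tau)\err_h(e(\tau))^2\Big)^{1/2}.
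\]
Substitute this into \eqref{eq:tel}, and apply Jensen's inequality, Cauchy--Schwarz over $h$, and \eqref{eq:hel}. With $w_k^2=\sum_{h<H}\tr(\Sigma_{k,h}^{-1}C_{k,h})$, we get
\begin{equation}\label{eq:key}
2\TV(\P_{\theta^k}^{\pi^k},\P_\star^{\pi^k})\le\Lambda w_k\Big(16+48A\sum_{t<k}\cD(\pi^t,\theta^k)\Big)^{1/2}.
\end{equation}

\paragraph{Step 4. The confidence set.} We include the standard argument (compare \cite{LCSJ,CBM}). Let $\pi_j$ and $\xi_j$ be the policy and trajectory of the $j$th executed episode. For an upper bracket $g$ at precision $1/T$, put $\rho_j=\sum_{\tau_H}\pi_j(\tau_H)\sqrt{g(\tau_H)\Pb_\star(\tau_H)}$. The partial products of
\[
\frac{g(\xi_j)}{(1+1/T)\Pb_\star(\xi_j)}\qquad\text{and of}\qquad e^{1-\rho_j}\sqrt{\frac{g(\xi_j)}{\Pb_\star(\xi_j)}}
\]
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-\delta$ all of them stay below $2\mathcal N_\Theta(1/T)/\delta$.

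On this event, the first product shows that no model's log-likelihood exceeds that of $\theta^\star$ by more than $\beta$. Thus $\theta^\star\in\mathcal B^k$ for all $k$. The log-likelihood of $\theta^k$ on earlier episodes is at least that of $\theta^\star$ minus $\beta$, so for its bracket the second product gives $\sum_j(1-\rho_j)\le3\beta/2$. The triangle inequality for $D$, through $\pi_jg$, gives $D^2(\P_{\theta^k}^{\pi_j},\P_\star^{\pi_j})\le4(1-\rho_j)+4/T$. Hence
\[
\sum_{t<k}\cD(\pi^t,\theta^k)\le6\beta+4\le10\beta.
\]

\paragraph{Step 5. Summing over iterations.} By optimism, \eqref{eq:key} and $\TV\le1$,
\[
V^\star-V^{\pi^k}\le\TV(\P_{\theta^k}^{\pi^k},\P_\star^{\pi^k})\le12\Lambda\sqrt{A\beta}\,\min\{1,w_k\}.
\]
We have $\min\{1,\tr(\Sigma_{k,h}^{-1}C_{k,h})\}\le2\log(\det\Sigma_{k+1,h}/\det\Sigma_{k,h})$. Since $\tr C_{k,h}\le r_h$, we also have $\det\Sigma_{K+1,h}\le(\lambda+K)^{r_h}$. Consequently
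\[
\sum_{k=1}^K\min\{1,w_k^2\}\le2rH\log(1+rT).
\]
Averaging over $k$, applying Cauchy--Schwarz and substituting $K=T/(HU)$ completes the proof. \qed

\section{Proofs for the Limits of the Existing Reductions}\label{app:examples}

\subsection{Proof of Theorem \ref{thm:inverse}}

\paragraph{A better inverse.} Let $\O$ be an $\alpha$-observable emission matrix. As in the proof of Proposition \ref{prop:examples}, $\|x\|_1\le(3/\alpha)\|\O x\|_1$ for every $x$. By Hahn--Banach, each $z\in\{\pm1\}^S$ can be written as $\O^\top F(z)$ with $\|F(z)\|_\infty\le3/\alpha$. Let $\Y=\E[zF(z)^\top]$ for uniform $z$. Then $\Y\O=\E[zz^\top]$ is the identity. By Bessel's inequality each column of $\Y$ has Euclidean norm at most $3/\alpha$, so $\|\Y\|_1\le3\sqrt S/\alpha$. Now apply Lemma \ref{lem:rep}.

\paragraph{The example.} Put $n=S/2$ and $\sigma=\alpha\sqrt S\le1/2$. The states are pairs $(j,\pm)$ with $1\le j\le n$. State $(j,\pm)$ emits the symbol $j$ with probability $1-\sigma$. Otherwise it emits a uniform $z\in\{\pm1\}^n$ conditioned on $z_j=\pm1$. Call this emission matrix $\O$.

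For $x\in\R^S$, let $u_j=x_{j,+}+x_{j,-}$ and $v_j=x_{j,+}-x_{j,-}$. Khintchine's inequality states that $\E|\langle v,z\rangle|\ge\|v\|_2/\sqrt2$ \cite{Sz}. Together with the symmetry of $z$, it gives
\[
\|\O x\|_1=(1-\sigma)\|u\|_1+\sigma\E\Big|\sum_ju_j+\langle v,z\rangle\Big|\ge\tfrac12\|u\|_1+\alpha\|v\|_1\ge\alpha\|x\|_1.
\]
Let $\Y$ be any left inverse of $\O$, and put $y_j(z)=\Y_{(j,+),z}-\Y_{(j,-),z}$. Applying $\Y\O$ to $e_{j,+}-e_{j,-}$ shows that $\E[z_jy_j(z)]=1/\sigma$. Hence
\[
\|\Y\|_1\ge\E\sum_j|y_j(z)|\ge\frac n\sigma=\frac{\sqrt S}{2\alpha}.
\]

Take one action, $H=3$, and a uniformly drawn state that never changes. Display the state at steps $1$ and $3$, and use $\O$ at step $2$. Consider any PSR representation with core tests of length one, extending $\mathbf m_1$ by zero on any omitted tests. Let row $s'$ of $\Y$ be the sum of $\mathbf m_1(\omega)^\top$ over futures after step $1$ with $o_3=s'$. The history $o_1=s$ has $\psi=\O e_s/S$, so the PSR equations give $\Y\O e_s=e_s$. Condition \ref{c:psr} gives $\|\Y\|_1\le1/\gamma$. Thus $\gamma\le2\alpha/\sqrt S$. \qed

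\subsection{Proof of Proposition \ref{prop:gauss}}

\paragraph{Two close mixtures.} Let $\Delta=4\sqrt{\log(d+1)}$, $R=d/(40\Delta)$ and $t=\lfloor6R^2\rfloor$. Then $t=\Theta(d^2/\log d)$, and $d\le t\le d^2$ for large $d$. By a volume comparison, a maximal $\Delta$-separated subset of the ball of radius $R$ has at least $(R/\Delta)^d$ points. Also,
\[
\binom{t+d}d\le(2et/d)^d<(R/\Delta)^d.
\]
We can therefore choose $n=\binom{t+d}d+1$ such points $x_j$, and $\log n=\Theta(d\log d)$. By dimension counting, some nonzero $w\in\R^n$ satisfies $\sum_jw_jP(x_j)=0$ for all polynomials $P$ of degree at most $t$. Its entries sum to zero, so after scaling $w=w^+-w^-$ for probability vectors with disjoint supports. Cauchy--Schwarz against the standard Gaussian density gives
\[
\Big\|\sum_jw_j\,\mathrm{Gauss}(x_j,I_d)\Big\|_1^2\le\sum_{i,j}w_iw_je^{\langle x_i,x_j\rangle}\le4\sum_{k>t}\frac{R^{2k}}{k!}\le4\cdot2^{-t}.
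\]
The mixtures with weights $w^+$ and $w^-$ are thus within total variation $2^{-t/2}$.

\paragraph{The lock.} Let $H=t$, and index the models by secret strings in $\{0,1\}^{H-1}$. The state starts good, stays good while the actions match the secret, and otherwise becomes bad forever. Before step $H$, the good and bad states emit the mixtures with weights $w^+$ and $w^-$. At step $H$ they emit Gaussians centered at $\Delta e_1$ and $-\Delta e_1$; the other components have weight zero and means $2j\Delta e_2$ for $1\le j\le n-2$. The only reward is $1$ if the first coordinate of $o_H$ is positive. Every model is $1$-separable.

We have $V^\star\ge0.9$, while a policy's value exceeds its probability of playing the secret by at most $0.1$. Suppose that an algorithm learns the class in $T$ episodes, and run its output once more. In every model, the secret is then played with probability at least $\frac23\cdot0.55>\frac13$.

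On the other hand, couple the observations with those of the model that is always bad. Until the secret has been played in full, the coupling fails with probability at most $2^{-t/2}$ per step. In the always-bad model, at most $T+1$ of the $2^{H-1}$ strings are played. Averaging over the secret gives
\[
\tfrac13\le(T+1)\big(t2^{-t/2}+2^{1-t}\big),
\]
so $T=\exp(\Omega(t))$. \qed

\end{document}
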